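# A Short Convergence Proof for Adaptive Finite Elements in Control Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kohls, Kreuzer, Rösch, and Siebert that adaptive finite elements for control constrained optimal control problems drive both error and estimator to zero. The setting is theirs: uniformly inf-sup stable conforming discretizations, variational or discontinuous controls, and marking of an element with an almost maximal indicator. The estimators must be locally efficient, bound the residual on regular test functions, and satisfy the oscillation bound in the summed form used in the original proof. The argument rests on the contraction principle and on splitting each grid by element volume. It needs no limiting control problem and no a posteriori theory for the coupled system.

*Key words and phrases.* Adaptive finite elements, plain convergence, optimal control, control constraints.

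## 1. Introduction

For linear problems, convergence of adaptive finite element methods under general marking strategies was proved by Morin, Siebert, and Veeser [13] and by Siebert [15], building on [1]. Gantner and Praetorius [4] derive estimator convergence from convergence of the discrete solutions, under stability and reduction properties that are not assumed here. Rates for maximum marking were recently obtained for Poisson's equation [11].

For control constrained problems, the results of [3, 5] require Dörfler marking and a fine initial grid. Kohls, Rösch, and Siebert [10] proved plain convergence without these restrictions for distributed control and the variational discretization [7]. Kohls, Kreuzer, Rösch, and Siebert [8] extended this to inf-sup stable state equations, boundary control, and discontinuous discrete controls. Theirs is the only proof at this level of generality that we know of.

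We reprove their result [8, Theorem 2.2]. As in [13, 15, 8], we first show that the discrete solutions converge and then identify the limit with regular test functions. Three observations remove most of the work.

- The discrete controls are fixed points of uniform contractions that converge pointwise. This replaces the limiting control problem, the approximation of its admissible controls, the a priori bound, and the comparison of variational inequalities in [8, §4].
- On each cell, the control indicator is bounded by the distance of the adjoint state from the constants. It can therefore be treated like oscillation, and the limiting control needs no separate identification argument.
- If $\mu$ is the largest indicator, then the elements of volume greater than $\mu$ contribute at most $\mu|\Omega|$ to the squared estimator. This replaces the convergence of mesh-size functions, the partition into eventually refined and never refined elements, and the three limit arguments built on that partition in [8, §5].

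The error equivalence and the a posteriori bounds that [8] imports from [9] are not needed either. Beyond shape regularity of bisection, we use only textbook analysis. Three hypotheses of [8] drop out: reliability, Lipschitz continuity of the indicators, and the requirement that the objective be quadratic.

One hypothesis needs care. The oscillation bound is printed in [8] for single elements, but it is applied there to sums over elements. We assume it in the form in which it is applied. With the literal elementwise reading the theorem is false, as two examples show. All numbering and comments concerning [8] refer to its preprint version.

Section 2 states the result and Section 3 specifies the estimator. Section 4 shows that the discrete solutions converge, and Section 5 identifies their limit. Section 6 treats the oscillation bound in applications and gives the two examples.

## 2. Statement of the Main Result

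Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain and $\Gamma$ a part of $\Omega$ or of $\partial\Omega$. Let $\mathbb Y$ be a real Hilbert space of functions on $\Omega$, and let $\mathbb U=L^2(\Gamma;\mathbb R^m)$. We are given a bounded linear map $\mathbb Y\to\mathbb U$, such as a restriction or a trace. This map and its adjoint $\mathbb U\to\mathbb Y^*$ are suppressed in the notation, and $\langle\cdot,\cdot\rangle$ denotes both the duality pairing and the inner product of $\mathbb U$.

For a nonempty closed convex set $\mathcal C\subset\mathbb R^m$, put $\mathbb U^{\rm ad}=\{u\in\mathbb U: u\in\mathcal C\text{ a.e.}\}$. Given $\alpha>0$ and $f\in\mathbb Y^*$, the problem is

$$
\min_{(u,y)\in\mathbb U^{\rm ad}\times\mathbb Y}\ \psi(y)+\frac\alpha2\|u\|_{\mathbb U}^2
\quad\text{subject to}\quad
\mathcal B[y,v]=\langle u+f,v\rangle\quad\forall v\in\mathbb Y. \tag{2.1}
$$

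Here $\psi:\mathbb Y\to\mathbb R$ is convex with a Lipschitz continuous Fréchet derivative $\psi'$. The bilinear form $\mathcal B$ is bounded and satisfies the inf-sup condition on $\mathbb Y$ in both arguments.

The norm of $\mathbb Y$ is localized by seminorms $\|\cdot\|_{\mathbb Y(\omega)}$ for measurable $\omega\subset\bar\Omega$. We require $\|\cdot\|_{\mathbb Y(\bar\Omega)}=\|\cdot\|_{\mathbb Y}$ and, for all $v\in\mathbb Y$,

$$
\|v\|^2_{\mathbb Y(\omega_1)}+\|v\|^2_{\mathbb Y(\omega_2)}\le\|v\|^2_{\mathbb Y(\omega_1\cup\omega_2)}\quad\text{if }|\omega_1\cap\omega_2|=0, \tag{2.2a}
$$

$$
\|v\|_{\mathbb Y(B_\delta\cap\bar\Omega)}\to0\quad\text{for arbitrary balls }B_\delta\text{ of radius }\delta\to0. \tag{2.2b}
$$

By (2.2a), the seminorms increase with $\omega$.

Let $\mathcal G_0$ be a conforming triangulation of $\Omega$ and $\mathbb G$ the shape regular family of its conforming refinements by bisection. Each $\mathcal G\in\mathbb G$ carries a finite element space $\mathbb Y(\mathcal G)\subset\mathbb Y$ such that

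$$
\gamma\|V\|_{\mathbb Y}\le\sup_{W\in\mathbb Y(\mathcal G)\setminus\{0\}}\frac{\mathcal B[V,W]}{\|W\|_{\mathbb Y}}\qquad\forall V\in\mathbb Y(\mathcal G), \tag{2.3}
$$

with $\gamma>0$ independent of $\mathcal G$. Since the dimension is finite, (2.3) also holds with the arguments of $\mathcal B$ exchanged.

There are two choices for the controls.

- *Variational discretization:* $\mathbb U(\mathcal G)=\mathbb U$.
- *Discrete controls:* $\Gamma$ is meshed exactly by a set $\mathcal G^\Gamma$ of elements, or of boundary sides, of $\mathcal G$, which we call cells. Then $\mathbb U(\mathcal G)$ is a space of discontinuous piecewise polynomials over $\mathcal G^\Gamma$ containing the piecewise constants.

The spaces $\mathbb Y(\mathcal G)$ and $\mathbb U(\mathcal G)$ are nested under refinement. The discrete problem is (2.1) with $\mathbb Y(\mathcal G)$ in place of $\mathbb Y$ and $\mathbb U^{\rm ad}(\mathcal G)=\mathbb U^{\rm ad}\cap\mathbb U(\mathcal G)$ in place of $\mathbb U^{\rm ad}$.

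The grids $\mathcal G_k$ are generated from $\mathcal G_0$ by the loop

$$
\mathsf{SOLVE}\longrightarrow\mathsf{ESTIMATE}\longrightarrow\mathsf{MARK}\longrightarrow\mathsf{REFINE}. \tag{2.4}
$$

An index $k$ always refers to $\mathcal G_k$, as in $\mathbb Y_k=\mathbb Y(\mathcal G_k)$.

**Assumption 2.1** (Properties of modules). For every $k\ge0$ the following hold.

1. $\mathsf{SOLVE}$ returns the exact discrete optimal control, state, and adjoint state $(\hat U_k,\hat Y_k,\hat P_k)$; see (3.2).
2. $\mathsf{ESTIMATE}$ returns the indicators $\mathcal E_k(E)$, $E\in\mathcal G_k$, of (3.5), built from estimators that satisfy Assumption 3.1.
3. $\mathsf{MARK}$ returns a set $\mathcal M_k\subset\mathcal G_k$ containing an element $E_k$ with
$$\mu_k:=\max_{E\in\mathcal G_k}\mathcal E_k(E)\le C\,\mathcal E_k(E_k),$$
where $C$ is independent of $k$.
4. $\mathsf{REFINE}$ returns a refinement $\mathcal G_{k+1}\in\mathbb G$ of $\mathcal G_k$ in which every element of $\mathcal M_k$ has been bisected at least once.

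**Theorem 2.2** (Main result). *In the above setting, let $(\hat u,\hat y,\hat p)$ be the optimal control, state, and adjoint state of (2.1). Under Assumptions 2.1 and 3.1, for either choice of controls,*

$$
\lim_{k\to\infty}\|(\hat U_k,\hat Y_k,\hat P_k)-(\hat u,\hat y,\hat p)\|_{\mathbb U\times\mathbb Y\times\mathbb Y}=0
\qquad\text{and}\qquad
\lim_{k\to\infty}\sum_{E\in\mathcal G_k}\mathcal E_k(E)^2=0 .
$$

The proof is given in §4 and §5. Estimator and marking enter only in §5.

## 3. A Posteriori Error Estimation

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on the data and on the constants in the assumptions.

**First order optimality systems.** Define $S,S^*:\mathbb Y^*\to\mathbb Y$ by

$$
\mathcal B[Sg,v]=\langle g,v\rangle=\mathcal B[v,S^*g]\qquad\forall v\in\mathbb Y .
$$

Let $S_{\mathcal G},S^*_{\mathcal G}:\mathbb Y^*\to\mathbb Y(\mathcal G)$ be their Galerkin counterparts. By (2.3), these have norm at most $1/\gamma$.

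Let $Q$ and $Q_{\mathcal G}$ be the nearest point projections of $\mathbb U$ onto $\mathbb U^{\rm ad}$ and $\mathbb U^{\rm ad}(\mathcal G)$. Put $\Pi p=Q(-p/\alpha)$ and $\Pi_{\mathcal G}p=Q_{\mathcal G}(-p/\alpha)$. Recall that the projection onto a nonempty closed convex set $K$ is nonexpansive, and that

$$
x\in K\text{ is the projection of }v\iff\langle v-x,w-x\rangle\le0\quad\forall w\in K. \tag{3.1}
$$

After elimination of the state, the objective in (2.1) is strongly convex with gradient $\alpha u+S^*\psi'(S(u+f))$, and likewise in the discrete case. The optimal triplets are therefore the unique solutions of

$$
\begin{aligned}
\hat y&=S(\hat u+f), & \hat p&=S^*\psi'(\hat y), & \hat u&=\Pi\hat p,\\
\hat Y_k&=S_k(\hat U_k+f), & \hat P_k&=S_k^*\psi'(\hat Y_k), & \hat U_k&=\Pi_k\hat P_k,
\end{aligned} \tag{3.2}
$$

respectively; compare with [16].

**The estimator.** For $E\in\mathcal G$, let $h_E=|E|^{1/d}$. Let $\mathcal N_{\mathcal G}(E)$ be the set of elements that meet $E$, and let $\Omega_{\mathcal G}(E)$ be their union. Both notations extend to subsets $\mathcal G'\subset\mathcal G$ by taking unions. Indicators and oscillations extend to subsets by taking the square root of the sum of squares. A maximum over the empty set is zero.

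Shape regularity gives

$$
\#\mathcal N_{\mathcal G}(E)\lesssim1,\qquad\operatorname{diam}\Omega_{\mathcal G}(E)\lesssim h_E. \tag{3.3}
$$

Each patch thus overlaps only boundedly many others, so the patches can be sorted into boundedly many nonoverlapping families. Applying (2.2a) to each family yields

$$
\sum_{E\in\mathcal G'}\|v\|^2_{\mathbb Y(\Omega_{\mathcal G}(E))}\lesssim\|v\|^2_{\mathbb Y(\Omega_{\mathcal G}(\mathcal G'))}. \tag{3.4}
$$

**Assumption 3.1** (Estimators for the linear problems). The nonnegative indicators $\mathcal E_y,\mathcal E_p$ and oscillations $\operatorname{osc}_y,\operatorname{osc}_p$ satisfy the following for all $\mathcal G\in\mathbb G$, $Y,P\in\mathbb Y(\mathcal G)$, $u\in\mathbb U$, and $y\in\mathbb Y$.

(1) **Local efficiency.** For $E\in\mathcal G$,

$$
\begin{aligned}
\mathcal E_y(Y,u;E)&\lesssim\|Y-S(u+f)\|_{\mathbb Y(\Omega_{\mathcal G}(E))}+\operatorname{osc}_y(Y,u;\mathcal N_{\mathcal G}(E)),\\
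\mathcal E_p(P,\psi'(y);E)&\lesssim\|P-S^*\psi'(y)\|_{\mathbb Y(\Omega_{\mathcal G}(E))}+\operatorname{osc}_p(P,\psi'(y);\mathcal N_{\mathcal G}(E)).
\end{aligned}
$$

(2) **Regular test functions.** There are a fixed $s>0$ and a fixed dense subspace $\mathbb Y_s\subset\mathbb Y$, whose norm is localized as in (2.2a), with the following property. If $Y=S_{\mathcal G}(u+f)$, $P=S^*_{\mathcal G}\psi'(y)$, and $v\in\mathbb Y_s$, then

$$
\begin{aligned}
|\mathcal B[Y-S(u+f),v]|&\lesssim\sum_{E\in\mathcal G}h_E^s\,\mathcal E_y(Y,u;E)\,\|v\|_{\mathbb Y_s(\Omega_{\mathcal G}(E))},\\
|\mathcal B[v,P-S^*\psi'(y)]|&\lesssim\sum_{E\in\mathcal G}h_E^s\,\mathcal E_p(P,\psi'(y);E)\,\|v\|_{\mathbb Y_s(\Omega_{\mathcal G}(E))}.
\end{aligned}
$$

(3) **Oscillation.** For each $\epsilon>0$ there is a fixed continuous nondecreasing function $m_\epsilon$ with $m_\epsilon(0)=0$ such that, for $\mathcal G'\subset\mathcal G$ and $t=\max_{E\in\mathcal G'}|E|$,

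$$
\begin{aligned}
\operatorname{osc}_y(Y,u;\mathcal G')&\lesssim\epsilon+m_\epsilon(t)\,(1+\|Y\|_{\mathbb Y}+\|u\|_{\mathbb U}),\\
\operatorname{osc}_p(P,\psi'(y);\mathcal G')&\lesssim\epsilon+m_\epsilon(t)\,(1+\|P\|_{\mathbb Y}+\|y\|_{\mathbb Y}).
\end{aligned}
$$

The hidden constants do not depend on $\epsilon$.

Items (1) and (2) are parts (2) and (4) of [8, Assumption 3.3]. Item (3) is part (5) in the summed form that [8] uses in Corollary 4.7 and in the proof of Theorem 2.2; see §6.

The indicators for the control problem, denoted by $\mathcal E_{ocp}$ in [8], are

$$
\mathcal E_k(E)=\mathcal E_{u,k}(E)+\mathcal E_y(\hat Y_k,\hat U_k;E)+\mathcal E_p(\hat P_k,\psi'(\hat Y_k);E), \tag{3.5}
$$

where $\mathcal E_{u,k}(E)=\|\hat U_k-\Pi\hat P_k\|_{L^2(\Gamma\cap E)}$. Thus $\mathcal E_{u,k}(\mathcal G_k)=\|\hat U_k-\Pi\hat P_k\|_{\mathbb U}$. This term is zero for the variational discretization. For discrete controls we have the following bound.

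**Lemma 3.2** (The control indicator is an oscillation). *In the case of discrete controls, for all $p\in\mathbb U$, $T\in\mathcal G^\Gamma$, and $c\in\mathbb R^m$,*

$$
\|\Pi_{\mathcal G}p-\Pi p\|_{L^2(T)}\le\frac2\alpha\|p-c\|_{L^2(T)}.
$$

*Proof.* Neither $\mathbb U^{\rm ad}$ nor $\mathbb U^{\rm ad}(\mathcal G)$ couples different cells. Hence $\Pi$ and $\Pi_{\mathcal G}$ act cell by cell, and both are Lipschitz on $L^2(T)$ with constant $1/\alpha$. Both map the constant $c$ to the same constant, namely the point of $\mathcal C$ nearest to $-c/\alpha$. The triangle inequality gives the claim. □

For piecewise constant controls, the deviation of the adjoint state from its cell means is a familiar part of a posteriori estimators; see [6].

## 4. Convergence 1: Following the Fixed Points

We begin with two classical consequences of nestedness. The one for Galerkin solutions goes back to [1, 13].

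**Lemma 4.1** (Convergence of the operators). *For all $g\in\mathbb Y^*$ and $v\in\mathbb U$, the sequences $S_kg$ and $S_k^*g$ converge in $\mathbb Y$, and $Q_kv$ converges in $\mathbb U$.*

*Proof.* The bounded sequence $S_kg$ has a subsequence with a weak limit $z$. Closed subspaces are weakly closed, so $z\in\overline{\bigcup_k\mathbb Y_k}$. For $W\in\mathbb Y_k$ and $\ell\ge k$ we have $\mathcal B[S_\ell g,W]=\mathcal B[S_kg,W]$, and hence $\mathcal B[z,W]=\mathcal B[S_kg,W]$. Now (2.3) gives $\gamma\|S_kg-V\|_{\mathbb Y}\le\|\mathcal B\|\,\|z-V\|_{\mathbb Y}$ for all $V\in\mathbb Y_k$. Thus

$$
\|S_kg-z\|_{\mathbb Y}\lesssim\operatorname{dist}(z,\mathbb Y_k)\to0 .
$$

The proof for $S_k^*$ is the same.

For $\ell\ge k$ we have $Q_kv\in\mathbb U^{\rm ad}_\ell$, so (3.1) gives

$$
\|Q_\ell v-Q_kv\|_{\mathbb U}^2\le\|v-Q_kv\|_{\mathbb U}^2-\|v-Q_\ell v\|_{\mathbb U}^2 .
$$

The numbers $\|v-Q_kv\|_{\mathbb U}^2$ therefore decrease to a limit, and $Q_kv$ is a Cauchy sequence. □

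We next combine the contraction of Lions and Stampacchia [12] with the continuous dependence of fixed points [2, 14].

**Proposition 4.2** (Convergence of discrete solutions). *The sequence $(\hat U_k,\hat Y_k,\hat P_k)$ converges in $\mathbb U\times\mathbb Y\times\mathbb Y$ to some $(u_\infty,y_\infty,p_\infty)$.*

*Proof.* The maps

$$
F_k:\mathbb U\to\mathbb U,\qquad F_ku=\alpha u+S_k^*\psi'(S_k(u+f)),
$$

have a common Lipschitz constant $\Lambda\ge\alpha$. Note that $\langle g,S_k^*g'\rangle=\mathcal B[S_kg,S_k^*g']=\langle g',S_kg\rangle$ for $g,g'\in\mathbb Y^*$. With $y=S_k(u+f)$ and $z=S_k(v+f)$, convexity of $\psi$ therefore gives

$$
\langle F_ku-F_kv,u-v\rangle=\alpha\|u-v\|_{\mathbb U}^2+\langle\psi'(y)-\psi'(z),y-z\rangle\ge\alpha\|u-v\|_{\mathbb U}^2 .
$$

Put $\tau=\alpha/\Lambda^2$ and $\Phi_ku=Q_k(u-\tau F_ku)$. Then

$$
\|\Phi_ku-\Phi_kv\|_{\mathbb U}^2\le(1-2\tau\alpha+\tau^2\Lambda^2)\|u-v\|_{\mathbb U}^2=q^2\|u-v\|_{\mathbb U}^2,
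$$

where $q=(1-\alpha^2/\Lambda^2)^{1/2}<1$. By (3.1) and (3.2), $\langle F_k\hat U_k,w-\hat U_k\rangle\ge0$ for all $w\in\mathbb U_k^{\rm ad}$. By (3.1) again, this means $\Phi_k\hat U_k=\hat U_k$.

Pointwise convergence of uniformly Lipschitz maps is preserved under composition. By Lemma 4.1, the $\Phi_k$ thus converge pointwise to a map $\Phi$, which is again a contraction with constant $q$. Let $u_\infty$ be its fixed point. Then

$$
\|\hat U_k-u_\infty\|_{\mathbb U}\le q\,\|\hat U_k-u_\infty\|_{\mathbb U}+\|\Phi_ku_\infty-\Phi u_\infty\|_{\mathbb U},
$$

so $\hat U_k\to u_\infty$. Lemma 4.1 and the bounds $\|S_k\|,\|S_k^*\|\le1/\gamma$ now give convergence of $\hat Y_k=S_k(\hat U_k+f)$, and then of $\hat P_k=S_k^*\psi'(\hat Y_k)$. □

## 5. Convergence 2: Sorting Elements by Volume

By Proposition 4.2, the errors in the two linear equations converge in $\mathbb Y$:

$$
\begin{aligned}
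e_k&:=\hat Y_k-S(\hat U_k+f)&&\longrightarrow& e&:=y_\infty-S(u_\infty+f),\\
e_k^*&:=\hat P_k-S^*\psi'(\hat Y_k)&&\longrightarrow& e^*&:=p_\infty-S^*\psi'(y_\infty).
\end{aligned}
$$

In view of (3.2), the limit triplet is the exact solution if $e=e^*=0$ and $u_\infty=\Pi p_\infty$.

**Small elements.** The following estimate will be applied first to one marked element and then to all elements below a volume threshold.

**Lemma 5.1** (Indicators of small elements). *Let $\mathcal G_k'\subset\mathcal G_k$ satisfy $\delta_k:=\max_{E\in\mathcal G_k'}h_E\to0$, and put $\omega_k=\Omega_k(\mathcal G_k')$. Then, as $k\to\infty$,*

$$
\mathcal E_{u,k}(\mathcal G_k')\to0
\qquad\text{and}\qquad
\mathcal E_k(\mathcal G_k')\lesssim\|e\|_{\mathbb Y(\omega_k)}+\|e^*\|_{\mathbb Y(\omega_k)}+o(1).
$$

*Proof.* The first claim needs proof only for discrete controls. Let $\varphi:\mathbb R^d\to\mathbb R^m$ be Lipschitz. On each cell $T$ contained in an element of $\mathcal G_k'$, apply Lemma 3.2 with $p=\hat P_k$ and with $c$ a value of $\varphi$ on $T$. Summing the squares gives

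$$
\mathcal E_{u,k}(\mathcal G_k')\lesssim\|\hat P_k-\varphi\|_{\mathbb U}+\delta_k\operatorname{Lip}(\varphi)\longrightarrow\|p_\infty-\varphi\|_{\mathbb U}.
$$

Lipschitz functions are dense in $\mathbb U$, so the first claim follows.

Local efficiency, (3.3), and (3.4) give

$$
\mathcal E_y(\hat Y_k,\hat U_k;\mathcal G_k')\lesssim\|e\|_{\mathbb Y(\omega_k)}+\|e_k-e\|_{\mathbb Y}+\operatorname{osc}_y(\hat Y_k,\hat U_k;\mathcal N_k(\mathcal G_k')).
$$

The second term tends to zero. The elements of $\mathcal N_k(\mathcal G_k')$ have volume $\lesssim\delta_k^d$, and the discrete solutions are bounded. By Assumption 3.1(3), the upper limit of the third term is $\lesssim\epsilon$ for every $\epsilon>0$, hence zero. The same argument applies to $\mathcal E_p$ with $e^*$ in place of $e$. Adding the three contributions in (3.5) proves the second claim. □

**Corollary 5.2** (Convergence of the maximal indicator). *We have $\mu_k\to0$.*

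*Proof.* The marked element $E_k$ is bisected in step $k$, so the $E_k$ are pairwise distinct. Bisection halves volumes, so only finitely many elements of $\bigcup_k\mathcal G_k$ exceed any given positive volume. Hence $|E_k|\to0$, and $\operatorname{diam}\Omega_k(E_k)\to0$ by (3.3). Lemma 5.1 with $\mathcal G_k'=\{E_k\}$ and (2.2b) give $\mu_k\le C\,\mathcal E_k(E_k)\to0$. □

**Convergence of error and estimator.**

*Proof of Theorem 2.2.* Split $\mathcal G_k$ into

$$
\mathcal G_k'=\{E\in\mathcal G_k:|E|\le\mu_k\}\qquad\text{and}\qquad\mathcal G_k''=\mathcal G_k\setminus\mathcal G_k' .
$$

Every $E\in\mathcal G_k''$ satisfies $\mathcal E_k(E)^2\le\mu_k^2\le\mu_k|E|$. Therefore

$$
\mathcal E_k(\mathcal G_k'')^2\le\mu_k|\Omega|\to0. \tag{5.1}
$$

Since $\mu_k\to0$, Lemma 5.1 applies to $\mathcal G_k'$ and gives

$$
\mathcal E_{u,k}(\mathcal G_k')\to0,\qquad\mathcal E_k(\mathcal G_k')\lesssim\|e\|_{\mathbb Y}+\|e^*\|_{\mathbb Y}+o(1). \tag{5.2}
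$$

Together, (5.1) and (5.2) show that $\|\hat U_k-\Pi\hat P_k\|_{\mathbb U}=\mathcal E_{u,k}(\mathcal G_k)\to0$. Hence $u_\infty=\Pi p_\infty$.

Let $v\in\mathbb Y_s$. Assumption 3.1(2), the Cauchy–Schwarz inequality, and (3.4) for $\mathbb Y_s$ yield

$$
|\mathcal B[e_k,v]|+|\mathcal B[v,e_k^*]|\lesssim\Big(\mu_k^{s/d}\,\mathcal E_k(\mathcal G_k')+|\Omega|^{s/d}\,\mathcal E_k(\mathcal G_k'')\Big)\|v\|_{\mathbb Y_s}.
$$

The right-hand side tends to zero by (5.1) and (5.2). So $\mathcal B[e,v]=\mathcal B[v,e^*]=0$ for all $v\in\mathbb Y_s$. Density of $\mathbb Y_s$ and the inf-sup conditions give $e=e^*=0$.

Thus $(u_\infty,y_\infty,p_\infty)$ solves the continuous system in (3.2) and equals $(\hat u,\hat y,\hat p)$. With Proposition 4.2, this is the first assertion. Inserting $e=e^*=0$ into (5.2) and using (5.1) gives $\mathcal E_k(\mathcal G_k)\to0$, which is the second. □

## 6. Applications and the Oscillation Bound

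This section is not needed for the proof. It relates Assumption 3.1(3) to the condition printed in [8], namely

$$
\operatorname{osc}_y(Y,u;E)\lesssim\epsilon+m_\epsilon(|E|)\Big(\|Y\|_{\mathbb Y(\Omega_{\mathcal G}(E))}+\|u\|_{L^2(\Gamma\cap\Omega_{\mathcal G}(E))}+\|D\|_{\mathbb D(\Omega_{\mathcal G}(E))}\Big) \tag{6.1}
$$

and its analogue for $\operatorname{osc}_p$. Here $D$ collects the data and lies in a space $\mathbb D$ whose norm satisfies (2.2).

**6.1. Boundary control and Stokes flow.** Suppose that (6.1) holds without the additive $\epsilon$. Squaring, summing, and using (3.4) then gives Assumption 3.1(3). The same is true if the additive $\epsilon$ is replaced by numbers $\epsilon_E$ with $\sum_E\epsilon_E^2\le\epsilon^2$.

Both applications in [8, §§6.1–6.2] are of the first kind. One can take $m_\epsilon(t)=t^{1/(2d)}$ for the diffusion-reaction problem with boundary control, and $m_\epsilon(t)=t^{1/d}$ for the Stokes problem with distributed control.

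**6.2. Why the bound must be summed.** If the full $\epsilon$ is allowed on every element, summation of (6.1) produces $\epsilon^2\,\#\mathcal G'$, whereas the proof in [8] uses $\epsilon^2$. Under this literal reading the theorem fails.

**Example 6.1** (The estimator need not vanish). Take the problem of [8, §6.1] with volume load $f_2=1$, and add $|E|^{1/2}$ to both $\mathcal E_y$ and $\operatorname{osc}_y$ on each element $E$. Parts (1)–(4) of [8, Assumption 3.3] persist. So does (6.1), because

$$
|E|^{1/2}\le\epsilon+\epsilon^{-1}|E|^{1/2}\|f_2\|_{L^2(E)}.
$$

However, the squared estimator is at least $|\Omega|$ on every grid.

**Example 6.2** (The error need not vanish). Let $\Omega=(0,2)$, $\Gamma=(0,1)$, and $\mathcal G_0=\{[0,1],[1,2]\}$. Let $\mathcal B$ be the inner product of $\mathbb Y=L^2(\Omega)$, let $\psi=0$, and let $f=\chi_{(1,2)}$. Take for $\mathbb Y(\mathcal G)$ the piecewise constants that vanish on $(1,2)$. Put $\mathcal E_p=\operatorname{osc}_p=0$ and

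$$
\begin{aligned}
&\mathcal E_y=\|Y-u\|_{L^2(E)},\quad\operatorname{osc}_y=0&&\text{for }E\subset[0,1],\\
&\mathcal E_y=\operatorname{osc}_y=|E|^{1/4}&&\text{for }E\subset[1,2].
\end{aligned}
$$

These indicators are reliable, locally efficient, and Lipschitz in $u$. Assumption 3.1(2) holds with $\mathbb Y_s=H^1(\Omega)$ and $s=1/4$. This follows from Poincaré's inequality on elements in $[0,1]$, and from $|\int_Ev|\le|E|^{1/2}\|v\|_{L^2(E)}$ on elements in $[1,2]$. On the latter elements,

$$
|E|^{1/4}\le\epsilon+\epsilon^{-3}|E|^{1/2}\|f\|_{L^2(E)},
$$

so (6.1) holds too. Yet on $(1,2)$ we have $\hat y=1$ and $\hat Y_k=0$ for all $k$.

## References

[1] I. Babuška and M. Vogelius, *Feedback and adaptive finite element solution of one-dimensional boundary value problems*, Numer. Math., 44 (1984), pp. 75–102.

[2] F. F. Bonsall, *Lectures on Some Fixed Point Theorems of Functional Analysis*, Tata Institute of Fundamental Research, Bombay, 1962.

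[3] A. Gaevskaya, R. H. W. Hoppe, Y. Iliash, and M. Kieweg, *Convergence analysis of an adaptive finite element method for distributed control problems with control constraints*, in Control of Coupled Partial Differential Equations, Internat. Ser. Numer. Math. 155, Birkhäuser, 2007, pp. 47–68.

[4] G. Gantner and D. Praetorius, *Plain convergence of adaptive algorithms without exploiting reliability and efficiency*, IMA J. Numer. Anal., 42 (2022); arXiv:2009.01349.

[5] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: convergence and optimality*, Numer. Math., 135 (2017); arXiv:1505.01632.

[6] M. Hintermüller, R. H. W. Hoppe, Y. Iliash, and M. Kieweg, *An a posteriori error analysis of adaptive finite element methods for distributed elliptic control problems with control constraints*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 540–560.

[7] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

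[8] K. Kohls, C. Kreuzer, A. Rösch, and K. G. Siebert, *Convergence of adaptive finite elements for optimal control problems with control constraints*, ruhr.paD Preprint 2016-16; published in North-West. Eur. J. Math., 4 (2018), pp. 155–184.

[9] K. Kohls, A. Rösch, and K. G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*, SIAM J. Control Optim., 52 (2014), pp. 1832–1861.

[10] K. Kohls, A. Rösch, and K. G. Siebert, *Convergence of adaptive finite elements for optimal control problems with control constraints*, in Trends in PDE Constrained Optimization, Internat. Ser. Numer. Math. 165, Birkhäuser/Springer, pp. 403–419.

[11] Y. Li, *Rate optimality of AFEM with maximum marking*, arXiv:2611.03387, 2026.

[12] J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math., 20 (1967), pp. 493–519.

[13] P. Morin, K. G. Siebert, and A. Veeser, *A basic convergence result for conforming adaptive finite elements*, Math. Models Methods Appl. Sci., 18 (2008), pp. 707–737.

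[14] S. B. Nadler, Jr., *Sequences of contractions and fixed points*, Pacific J. Math., 27 (1968), pp. 579–585.

[15] K. G. Siebert, *A convergence proof for adaptive finite elements without lower bound*, IMA J. Numer. Anal., 31 (2011), pp. 947–970.

[16] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, Grad. Stud. Math. 112, American Mathematical Society, 2010.
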